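\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ngl}{\mathrm{ngl}}
\newcommand{\Ts}{T^\star}

\title{On the Synchrony Needed for Information Spread\\ by Memory-less Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the self-stabilizing bit-dissemination problem, $n$ agents must converge to the opinion of a source that they cannot identify, and an activated agent sees only the opinions of $\ell$ random agents. Memory-less agents need almost-linear time if they are activated one at a time (Becchetti et al., IJCAI 2023) or if $\ell$ is constant (D'Archivio and Vacus, DISC 2024). When all agents are activated simultaneously, poly-logarithmic samples are now known to allow poly-logarithmic time.

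We study the range between these two activation patterns: in every step, each agent is activated independently with probability $\alpha\in[1/n,1]$. For every $\ell\le n/\log^5 n$, we prove that every memory-less protocol needs, up to poly-logarithmic factors,
\[
\min\Big\{n,\ 1+\frac{(1-\alpha)\,n}{\alpha^2\,\ell}\Big\}
\]
parallel rounds. We match this bound up to poly-logarithmic factors, with protocols that know $n$ and $\alpha$, whenever $\alpha\le 1-1/\log n$ or $\ell\ge\log^{14}n$. In particular, if each agent misses a round with probability $1\%$, then the almost-linear lower bound extends from constant samples to samples of size $n^{o(1)}$, and to no polynomial size. Poly-logarithmic time with poly-logarithmic samples is possible only if the expected number of idle agents per step is itself poly-logarithmic.
\end{abstract}

\section{Introduction}

The \emph{bit-dissemination} problem~\cite{BKN} asks whether a group can follow one informed member without knowing who that member is. It is motivated by animal groups, whose members often learn only by watching what others do~\cite{KV}. For agents without memory, the known fast solutions~\cite{minority,GLSZ} end with a single round in which the whole population switches to the correct opinion. This requires every agent to act in that round, which is a lot to ask of a biological system. In this paper, we quantify how much synchrony is necessary.

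\paragraph*{Informal description of the problem.}
Each of $n$ agents holds a binary opinion. One of them, the \emph{source}, holds the correct opinion and never changes it. Any other agent, when activated, looks at the opinions of $\ell$ random agents, and picks a new opinion as a randomized function of this sample and of its current opinion. It stores nothing else. From any initial configuration, all agents should end up holding the correct opinion forever. Time is measured in \emph{parallel rounds}, that is, in activations per agent.

\paragraph*{Previous works.}
Two activation patterns have been studied. In the \emph{sequential} setting, one agent acts at a time. Becchetti et al.~\cite{sequential} proved that $\Omega(n)$ parallel rounds are then needed in expectation, whatever the sample size, and that the Voter dynamics nearly attains this bound. In the \emph{parallel} setting, all agents act at once, and the Minority dynamics converges in $O(\log^2 n)$ rounds with samples of size $\Omega(\sqrt{n\log n})$~\cite{minority}. (Both dynamics are recalled in Appendix~\ref{app:dynamics}.)

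D'Archivio and Vacus~\cite{DV} gave the first lower bound in the parallel setting: if $\ell$ is constant, every protocol needs $n^{1-\varepsilon}$ rounds. They asked how large $\ell$ must be for fast convergence, and noted that their method stops working at $\ell=\Omega(\log n)$, where consensus can be reached in one round from far away. This obstacle is real. Giakkoupis, Los, Sauerwald and Ziccardi~\cite{GLSZ} recently showed that the Minority dynamics solves the problem in poly-logarithmic time for suitable poly-logarithmic values of $\ell$.

With poly-logarithmic samples, the two settings are thus exponentially far apart. To our knowledge, nothing has been proved about the settings in between, which leads to two questions.
\begin{center}
\textit{Does the lower bound of~\cite{DV} extend to large samples once a few agents are idle?}\\[3pt]
\textit{Can any protocol beat the Voter dynamics without full synchrony?}
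\end{center}

\subsection{Problem Definition}

We use the model of~\cite{DV}, with one additional parameter: the \emph{activation probability} $\alpha\in[1/n,1]$. A protocol is a pair of functions
\[
g^{[0]},g^{[1]}:\{0,\ldots,\ell\}\to[0,1],
\]
which may depend on $n$, $\ell$ and $\alpha$. In every \emph{step}, all non-source agents do the following, simultaneously and independently.
\begin{enumerate}
\item With probability $1-\alpha$, the agent is \emph{idle} and keeps its opinion.
\item Otherwise, it samples $\ell$ of the $n$ agents uniformly, with replacement. If its opinion is $b$ and the sample contains $k$ ones, it adopts opinion $1$ with probability $g^{[b]}(k)$, and opinion $0$ otherwise.
\end{enumerate}
The case $\alpha=1$ is the parallel setting. When $\alpha=1/n$, about one agent acts per step, as in the sequential setting. Let $z$ be the correct opinion, and let $X_t$ be the number of agents with opinion $1$ after $t$ steps. We define
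\[
\tau:=\inf\{t\ge0:\ X_{t'}=nz\text{ for every }t'\ge t\}.
\]
The \emph{convergence time}, in parallel rounds, is $\alpha\tau$. An event holds with high probability (w.h.p.) if its probability is $1-n^{-\Omega(1)}$. Logarithms are natural, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

\subsection{Our Results}

Our bounds are expressed in terms of
\[
\Ts:=\min\Big\{n,\ 1+\frac{(1-\alpha)\,n}{\alpha^2\,\ell}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $n$ be large enough, $\alpha\in[1/n,1]$ and $1\le\ell\le n/\log^5n$. For every protocol there is $z\in\{0,1\}$ such that, if the source is initially the only agent with opinion $z$, then for every $T\ge1$,
\[
\Pr(\alpha\tau\le T)\le\sqrt{\frac{T\log^9n}{\Ts}}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n$ be large enough, $\alpha\in[1/n,1]$ and $\alpha^{-2}\log^{13}n\le\ell\le n/\alpha$. There is a protocol, depending on $n$, $\ell$ and $\alpha$, whose convergence time from every initial configuration is $O(\Ts\log^{13}n)$ in expectation and $O(\Ts\log^{14}n)$ w.h.p.
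\end{theorem}

Using the Voter dynamics for smaller samples (Appendix~\ref{app:dynamics}), we obtain a tight trade-off.

\begin{corollary}\label{cor:tight}
Let $\alpha\in[1/n,1]$ and $1\le\ell\le n/\log^5n$, and assume that $\alpha\le1-1/\log n$ or $\ell\ge\log^{14}n$. The smallest worst-case expected convergence time of a protocol is $\tilde\Theta(\Ts)$.
\end{corollary}

We have not tried to optimize the powers of $\log n$. Here are some consequences.
\begin{itemize}
\item For every constant $\alpha<1$ and every $\ell\le n$, the optimal time is $\tilde\Theta(n/\ell)$. The conclusion of~\cite{DV}, that $n^{1-\varepsilon}$ rounds are needed w.h.p.\ for every $\varepsilon>0$, then holds for all $\ell=n^{o(1)}$, and it fails for $\ell=n^{\Omega(1)}$.
\item If both $\ell$ and the convergence time are poly-logarithmic, then so is $(1-\alpha)n$. No protocol with such samples can make the performance obtained in~\cite{GLSZ} robust to $n^{\varepsilon}$ idle agents per step on average.
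\item Suppose that $k=\alpha n\ge\log^{14}n$ agents act per step on average, and that they observe the whole population, as is allowed in~\cite{sequential}. They can simulate samples of size $\lfloor n/\alpha\rfloor$, and hence converge in expected time $O((n/k)\log^{13}n)=o(n)$. So poly-logarithmically many simultaneous activations break the sequential lower bound.
\end{itemize}
Theorem~\ref{thm:lower} is void when $\alpha=1$, so it complements the theorem of~\cite{DV} rather than implying it. It can nonetheless be read inside the parallel setting: a parallel protocol in which no sample makes an agent switch with probability more than $\alpha$ is the same thing as a protocol with activation probability $\alpha$.

Informally, the formula for $\Ts$ arises as follows. When a small fraction $p$ of the agents hold opinion $1$, one step can lower $p$ by about $\alpha p$ at most, while a sample determines $p$ up to about $\sqrt{p/\ell}$. These quantities are equal at $p=1/(\alpha^2\ell)$. Above this level, the process can jump over intervals that the agents are able to recognize. Our protocol interleaves ``rising'' and ``falling'' intervals, so that the value of $p$ itself stores a direction of travel. The last downward jump leaves about $(1-\alpha)n/(\alpha^2\ell)$ agents behind.

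The lower bound shows that these remaining agents cannot be handled faster than by diffusion. As in~\cite{DV}, a strong drift creates a barrier for one of the two values of $z$. The difficulty lies with weak drifts. With large samples they can change sign many times, and counting roots no longer yields a sufficiently long interval of constant sign. We show instead that the process is close to a \emph{stochastically monotone} chain, and that such a chain cannot cross an interval quickly in both directions.

\subsection{Other Related Works}

Fast dissemination is possible when agents have some memory~\cite{KV}, or may display more than their opinion~\cite{BKN,DK}. Without a source, the Minority dynamics reaches consensus quickly with samples of size $\log^{1+\varepsilon}n$~\cite{BGGR}. Activating each unit independently with probability $\alpha$ is a standard way to test the robustness of cellular automata~\cite{FM}.

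Several of our ingredients have precedents. Studying the polynomial that gives the expected next state is the approach of~\cite{DV}. The principle that a chain cannot be fast in both directions is used in~\cite{sequential} for birth-death chains. For reversible chains, bounds such as our Lemma~\ref{lem:commute} follow from the Dirichlet principle; see~\cite{GL} for non-reversible versions of that principle. The rising and falling intervals resemble the lifted chain of Diaconis, Holmes and Neal~\cite{DHN}, except that we have no extra coordinate in which to keep the direction. Bouncing off the wrong consensus is also how the Minority dynamics succeeds~\cite{minority}. Finally, Lemma~\ref{lem:border} is the constant-weight case of a contraction argument used in~\cite{GLSZ,BGGR}.

\section{Preliminaries}

We write $\lambda:=\log n$, $\delta:=1-\alpha$ and $w(p):=p(1-p)$. The \emph{logit} of $p$ is $\psi(p):=\log\frac p{1-p}$. We assume that $n$ is large. All asymptotic notation is uniform in $\alpha$, $\ell$, the protocol and the state. A quantity is \emph{negligible}, written $\ngl$, if it is $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-\ngl$. We will use that
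\begin{equation}\label{eq:alphaT}
\alpha\Ts\ge\min\{\alpha n,\ \alpha+\delta\}=1\qquad\text{whenever }\ell\le n/\alpha.
\end{equation}
Bernstein's inequality (Appendix~\ref{app:tools}) gives the following fact, which we call \emph{concentration}: a sum of independent Bernoulli variables with variance at most $v$ deviates from its mean by $\Omega(\lambda\sqrt v+\lambda^2)$ only with negligible probability.

Let $S_p\sim\Bin(\ell,p)$ and $P_b(p):=\E\,g^{[b]}(S_p)$. For real $x\in[0,n]$, define
\[
s(x):=\delta+\alpha P_1(x/n),\qquad u(x):=\alpha P_0(x/n),\qquad m(x):=x\,s(x)+(n-x)\,u(x).
\]
In state $x$, a non-source agent with opinion $1$ (resp.\ $0$) has opinion $1$ after one step with probability $s(x)$ (resp.\ $u(x)$). Hence the law $K_z(x,\cdot)$ of the next state is that of
\begin{equation}\label{eq:step}
X'=z+\Bin(x-z,\,s(x))+\Bin(n-1-x+z,\,u(x)).
\end{equation}
Binomials in a sum are always independent. For the two impossible states, we set $K_0(n,n)=K_1(0,0)=1$.

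\begin{proposition}\label{prop:moments}
We have $\E X'=m(x)+z(1-s(x))-(1-z)u(x)$, so that $|\E X'-m(x)|\le1$. Moreover,
\[
\Var X'\le\min\big\{2\alpha x+(m(x)-x),\ \ 2\alpha(n-x)-(m(x)-x)\big\}.
\]
The same bound holds for the variance of $\Bin(x,s(x))+\Bin(n-x,u(x))$.
\end{proposition}
\begin{proof}
The mean is read off Eq.~\eqref{eq:step}. Let $D:=x(1-s(x))\le\alpha x$ and $U:=(n-x)u(x)\le\alpha(n-x)$. Both variances are at most $D+U$, and $U-D=m(x)-x$.
\end{proof}

The next proposition limits how sharply an agent can react to a change in $p$.

\begin{proposition}\label{prop:poly}
Let $P(p):=\E\,c(S_p)$ for a function $c$ on $\{0,\ldots,\ell\}$, and let $p\in(0,1)$.
\begin{itemize}
\item[(a)] If $0\le c\le1$, then $|P'(p)|\le\sqrt{\ell/w(p)}$.
\item[(b)] If $c>0$ and $\max c/\min c\le e^h$ with $h>0$, then
$-2\sqrt{h\ell p}\le w(p)P'(p)/P(p)\le2\sqrt{h\ell p}+h$.
\end{itemize}
\end{proposition}
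\begin{proof}
Differentiation gives $w(p)P'(p)=\E[c(S_p)(S_p-\ell p)]$, and (a) follows from the Cauchy--Schwarz inequality. For (b), note that $D:=w(p)P'(p)/P(p)$ is the mean of $S_p-\ell p$ under the density $c(S_p)/P(p)\le e^h$. By Jensen's inequality, for every $t\le1$,
\[
e^{tD}\le e^h\,\E\,e^{t(S_p-\ell p)}\le\exp\big(h+\ell p(e^t-1-t)\big)\le\exp(h+\ell p\,t^2).
\]
Take $t=-\sqrt{h/(\ell p)}$ for the lower bound, and $t=\min\{1,\sqrt{h/(\ell p)}\}$ for the upper bound.
\end{proof}

\section{An Intermediate Result on Markov Chains}

This section does not depend on our model. A family of distributions $Q(x,\cdot)$ on the integers is \emph{monotone} if $Q(x,[k,\infty))$ is non-decreasing in $x$ for every $k$. Steps drawn from a monotone family can be coupled so as to preserve order. We write $d_H$ for the Hellinger distance, whose properties are recalled in Appendix~\ref{app:tools}.

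\begin{theorem}\label{thm:chains}
Let $K_0,K_1$ be Markov kernels on $\{0,\ldots,n\}$, let $L\ge1$ be an integer with $8L<n$, and let $W:=\{L,\ldots,8L\}$. Assume that there are distributions $Q(x,\cdot)$ on $\{0,\ldots,n\}$, for $x\in W$, and numbers $v,\kappa,\epsilon>0$, such that
\begin{itemize}
\item[(i)] $Q$ is monotone;
\item[(ii)] $\sum_yQ(x,y)(y-x)^2\le v$ for $x\in W$;
\item[(iii)] $d_H^2(K_z(x,\cdot),Q(x,\cdot))\le\kappa$ for $x\in W$ and $z\in\{0,1\}$;
\item[(iv)] $K_1(x,(2L,n])\le\epsilon$ for $x<L$, and $K_0(x,[0,3L))\le\epsilon$ for $x>8L$.
\end{itemize}
Let $\tau_1$ be the time at which the $K_1$-chain started at $1$ first enters $[3L,n]$. Let $\tau_0$ be the time at which the $K_0$-chain started at $n-1$ first enters $[0,2L]$. Then there is $z\in\{0,1\}$ such that for every integer $t\ge1$,
\[
\Pr(\tau_z\le t)\le\frac{4tv}{L^2}+\sqrt{2t\kappa}+t\epsilon.
\]
\end{theorem}

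The proof rests on a bound on commute times that does not need reversibility.

\begin{lemma}\label{lem:commute}
Let $(Y_t)$ be a monotone Markov chain on $\{0,\ldots,L\}$ with $\E[(Y_{t+1}-Y_t)^2\mid Y_t]\le v$. The expected time to go from $0$ to $L$ and back is at least $L^2/(2v)$.
\end{lemma}
\begin{proof}
Start at $0$. Let $\zeta'$ be the time of the first visit to $L$, and $\zeta$ the time of the next visit to $0$. We may assume $\E\zeta<\infty$. Let $h(y)$ be the probability of visiting $L$ before $0$ when starting from $y$, with $h(0)=0$ and $h(L)=1$. By the order-preserving coupling, $h$ is non-decreasing.

Let $\Delta_t:=h(Y_{t+1})-h(Y_t)$. We have $\E[\Delta_t\mid Y_t]=0$ unless $Y_t\in\{0,L\}$. Over $t<\zeta'$, the increments $\Delta_t$ sum to $1$ and $Y_t\ne L$. Over $\zeta'\le t<\zeta$, they sum to $-1$ and $Y_t\ne0$. Therefore, for every function $f$,
\begin{equation}\label{eq:cycle}
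\E\sum_{t<\zeta}f(Y_t)\Delta_t=f(0)-f(L).
\end{equation}
Since $\Delta_t^2=h(Y_{t+1})^2-h(Y_t)^2-2h(Y_t)\Delta_t$ and $Y_\zeta=Y_0$, taking $f=h$ gives $\E\sum_{t<\zeta}\Delta_t^2=2$.

Now let $G(y):=\sum_{j=1}^yj\,(h(j)-h(j-1))$. As $h$ is non-decreasing,
\[
G(Y_{t+1})-G(Y_t)-Y_t\Delta_t\le|Y_{t+1}-Y_t|\,|\Delta_t|.
\]
Sum over $t<\zeta$. The terms in $G$ cancel, so Eq.~\eqref{eq:cycle} with $f(y)=y$ and the Cauchy--Schwarz inequality yield
\[
L\le\E\sum_{t<\zeta}|Y_{t+1}-Y_t|\,|\Delta_t|\le\sqrt{v\,\E\zeta}\cdot\sqrt2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Let $Y$ be the chain on $\{2L,\ldots,3L\}$ that draws a state according to $Q$ and moves to the nearest point of this interval. It is monotone, and its steps have second moment at most $v$. By Lemma~\ref{lem:commute}, crossing the interval takes expected time at least $L^2/(4v)$ in one of the two directions.

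Suppose that this direction is upward. Let $q$ be the probability that $Y$, started at $2L$, visits $3L$ within $t$ steps. By monotonicity, this probability is at least $q$ from every state, so the expected crossing time is at most $t/q$. Hence $q\le4tv/L^2$.

Let $\tilde X$ start at $1$, and move according to $Q$ on $W$ and to $K_1$ elsewhere. We couple it with $Y$ so that $\tilde X_i\le Y_i$ as long as $Y$ has not visited $3L$. If $L\le\tilde X_i\le Y_i$, then (i) allows us to keep the order at the next step, unless $Y_{i+1}=3L$. If $\tilde X_i<L$, then by (iv), $\tilde X_{i+1}\le2L\le Y_{i+1}$ except with probability $\epsilon$. So $\tilde X$ enters $[3L,n]$ within $t$ steps with probability at most $q+t\epsilon$. By (iii), the first $t$ steps of $\tilde X$ and of the $K_1$-chain are at total variation distance at most $\sqrt{2t\kappa}$. This proves the bound with $z=1$.

If the slow direction is downward, we start $Y$ at $3L$ and $\tilde X$ at $n-1$, and use $K_0$ outside $W$. The second half of (iv) maintains $\tilde X_i\ge Y_i$ in the same way, which gives the bound with $z=0$.
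\end{proof}

\section{The Main Proof}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. If $g^{[0]}(0)>0$, then state $0$ is not absorbing for $z=0$, and $\tau=\infty$ almost surely (see also~\cite[Proposition~3]{DV}). If $\Ts<\lambda^9$, there is nothing to prove. We therefore assume that $g^{[0]}(0)=0$ and $\Ts\ge\lambda^9$. Define
\[
M:=\frac1{\lambda^2}\min\Big\{n,\frac n{\alpha^2\ell}\Big\},\qquad L:=\Big\lfloor\frac{\delta M}{100}\Big\rfloor,\qquad R(x):=\lambda\sqrt{\alpha x}+\lambda^2.
\]
Either $\delta\ge1/2$ or $\alpha^2\ell\ge1/4$. In both cases $\delta n\ge\frac14\min\{n,\delta n/(\alpha^2\ell)\}$, and so
\begin{equation}\label{eq:L}
L=\Theta(\Ts/\lambda^2)=\Omega(\lambda^7),\qquad R(8L)=o(L).
\end{equation}

\subsection{The Process Near Consensus}

\begin{lemma}\label{lem:shape}
The following hold.
\begin{itemize}
\item[(a)] If $x\in(0,M]$ and $x/2\le m(x)\le x+R(x)$, then $m'(x)\ge1/3$.
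\item[(b)] If $x_0\in(0,M]$ and $m(x_0)\ge3x_0/4$, then $m(x)\ge x/2$ for all $x\in[x_0,M]$.
\item[(c)] If $z=0$, then from any state $x>M$, the next state exceeds $8L$ w.o.p.
\end{itemize}
\end{lemma}
\begin{proof}
Since $g^{[0]}(0)=0$, shifting the index of summation gives
\[
\phi(p):=1+P_1(p)+\frac{1-p}pP_0(p)=\E\,c(S_p),\qquad c(k):=1+g^{[1]}(k)+\frac{\ell-k}{k+1}\,g^{[0]}(k+1),
\]
where the last term is $0$ for $k=\ell$. We have $1\le c\le\ell+2\le e^\lambda$. By Proposition~\ref{prop:poly}(b), $p\,\phi'(p)\ge-4\sqrt{\lambda\ell p}\,\phi(p)$ for $p\le1/2$.

Let $\mu(x):=m(x)/x=1-2\alpha+\alpha\phi(x/n)$ and $\xi(x):=4\sqrt{\lambda\ell x/n}$. On $(0,M]$, we obtain
\begin{equation}\label{eq:mu}
x\mu'(x)\ge-\xi(x)\,\big(\mu(x)-1+2\alpha\big),\qquad\alpha\xi(x)\le4/\sqrt\lambda.
\end{equation}

(a) By Eq.~\eqref{eq:mu}, $m'=\mu+x\mu'\ge\mu-\xi\cdot(\mu-1)-o(1)$. This is at least $1/2-o(1)$ if $\mu\le1$ or $\xi\le1$. If $\mu>1$ and $\xi>1$, then since $\ell\le n/\lambda^5$,
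\[
\xi\cdot(\mu-1)\le\frac{\xi R(x)}x\le\frac{\xi\lambda}{\sqrt x}+\frac{\xi^2\lambda^2}x=4\lambda^{3/2}\sqrt{\frac\ell n}+16\lambda^3\,\frac\ell n=o(1).
\]

(b) Wherever $\mu\le1$, Eq.~\eqref{eq:mu} gives $\mu'(x)\ge-2\alpha\xi(x)/x$. So while it is below $1$, $\mu$ decreases by at most $\int_0^M2\alpha\xi(x)\,dx/x=4\alpha\xi(M)=o(1)$.

(c) The number of idle agents with opinion $1$ has law $\Bin(x,\delta)$, with mean at least $100L$. We conclude by concentration.
\end{proof}

\subsection{Protocols with Weak Drift}

We first treat protocols whose drift is comparable to the random fluctuations, as is the case for the Voter dynamics.

\begin{lemma}\label{lem:weak}
Assume that $|m(x)-x|\le R(x)$ for all real $x\in[L,8L]$. Then there is $Q$ satisfying assumptions (i)--(iii) of Theorem~\ref{thm:chains}, with $v=O(\alpha L\lambda^2+\lambda^4)$ and $\kappa=O(\alpha/L)$.
\end{lemma}
\begin{proof}
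For $x\in W$, let $Q_0(x,\cdot)$ be the law of $\Bin(x,s(x))+\Bin(n-x,u(x))$, which describes a step without a source. By Proposition~\ref{prop:moments}, it satisfies (ii) with $v=O(R(L)^2)=O(\alpha L\lambda^2+\lambda^4)$. Note also that $(n-x)u(x)\le m(x)=O(L)$, so that $u(x)=o(1)$.

We start by showing that the source has little effect on a single step.

\begin{claim}\label{claim:source}
For $x\in W$ and $z\in\{0,1\}$, $d_H^2(K_z(x,\cdot),Q_0(x,\cdot))=O(\alpha/L)$.
\end{claim}
\begin{proof}
Write $s=s(x)$ and $u=u(x)$. We modify Eq.~\eqref{eq:step} one binomial at a time, and bound the cost in $d_H^2$ using Eq.~\eqref{eq:hellinger} in Appendix~\ref{app:tools}.

If $z=0$, replacing $\Bin(n-x-1,u)$ by $\Bin(n-x,u)$ costs $O(u/n)=O(\alpha/n)$.

If $z=1$ and $s\ge1/2$, replacing $1+\Bin(x-1,s)$ by $\Bin(x,s)$ costs at most $(1-s)/(xs)\le2\alpha/L$.

If $z=1$ and $s<1/2$, then $\alpha>1/2$ and $(n-x)u=m(x)-xs\ge x/3$. We replace $\Bin(x-1,s)$ by $\Bin(x,s)$, at cost at most $1/x$. We replace $1+\Bin(n-x,u)$ by $\Bin(n-x+1,u)$, at cost at most $3/x$, and the latter by $\Bin(n-x,u)$, at cost $O(1/n)$. By the triangle inequality for $d_H$, the total is $O(1/L)=O(\alpha/L)$.
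\end{proof}

Next, we turn the monotonicity of the mean into approximate monotonicity of the law.

\begin{claim}\label{claim:monotone}
For $x,x+1\in W$ and every $k$, $Q_0(x+1,[k,n])\ge Q_0(x,[k,n])-\ngl$.
\end{claim}
\begin{proof}
Let $\epsilon_0:=e^{-\lambda^2}$. For $i\in\{0,1\}$, let
\[
s_i:=\epsilon_0+(1-2\epsilon_0)\,s(x+i),\qquad u_i:=\epsilon_0+(1-2\epsilon_0)\,u(x+i).
\]
Using these parameters changes the two laws negligibly. Define
\[
\pi(s,u):=\Pr\big(\Bin(x,s)+\Bin(n-x-1,u)=k-1\big).
\]
For a sum of independent Bernoulli variables, the derivative of $\Pr(\text{sum}\ge k)$ in the parameter of one variable is the probability that the others sum to $k-1$. We go from $x$ to $x+1$ in three moves: we change $n-x$ parameters from $u_0$ to $u_1$, then one of them from $u_1$ to $s_0$, and finally $x+1$ parameters from $s_0$ to $s_1$. The tail probability changes by
\begin{equation}\label{eq:three}
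(n-x)\int_{u_0}^{u_1}\pi(s_0,u)\,du+(s_0-u_1)\,\pi(s_0,u_1)+(x+1)\int_{s_0}^{s_1}\pi(s,u_1)\,ds.
\end{equation}

Let us show that $\pi$ is almost constant along this path. Proposition~\ref{prop:poly}(b) applies with $h=\lambda^2$ to the two perturbed parameters and to their complements. Therefore $|\psi(s_1)-\psi(s_0)|$ and $|\psi(u_1)-\psi(u_0)|$ are at most some
\[
\eta=O\Big(\lambda\sqrt{\frac{\ell}{nL}}+\frac{\lambda^2}L\Big),\qquad\text{and}\qquad\eta\lambda\sqrt L=O\Big(\lambda^2\sqrt{\frac\ell n}+\frac{\lambda^3}{\sqrt L}\Big)=o(1).
\]
Along the path, each of the two binomials in $\pi$ has mean $O(L)$, and this mean varies by $O(\eta L)=o(\sqrt L)$. Call a value of the binomial \emph{typical} if it is within $\lambda\sqrt L$ of the mean at $(s_0,u_1)$. By concentration, atypical values have negligible total probability all along the path. The derivative of $\log\Pr(\Bin(N,q)=j)$ with respect to $\psi(q)$ is $j-Nq$. So the probability of a typical value varies by a factor $e^{O(\eta\lambda\sqrt L)}=1+o(1)$. Summing over pairs of values, we get $\pi(s,u)=(1+o(1))\,\pi(s_0,u_1)\pm\ngl$ along the path.

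Let $A_1:=(n-x)(u_1-u_0)$, $A_2:=s_0-u_1$, $A_3:=(x+1)(s_1-s_0)$ and $A:=A_1+A_2+A_3$. Expression~\eqref{eq:three} is at least
\[
\pi(s_0,u_1)\,\Big(A-o\big(|A_1|+|A_2|+|A_3|\big)\Big)-\ngl.
\]
By Lemma~\ref{lem:shape}(a), $A=m(x+1)-m(x)\pm\ngl\ge1/4$. Moreover $|A_2|\le1$, and Proposition~\ref{prop:poly}(a) gives $|A_3|=O(\alpha\sqrt{\ell L/n})=o(1)$. Finally $|A_1|\le A+|A_2|+|A_3|$. Hence $|A_1|+|A_2|+|A_3|=O(A)$, and the claim follows.
\end{proof}

To finish, define $Q$ through its tails:
\[
Q(x,[k,n]):=\max_{x'\in W,\ x'\le x}Q_0(x',[k,n]).
\]
This is non-increasing in $k$ and non-decreasing in $x$, so it defines a monotone family of distributions. By Claim~\ref{claim:monotone}, $Q(x,\cdot)$ is at negligible total variation distance from $Q_0(x,\cdot)$. It therefore inherits (ii) from $Q_0$, and (iii) from Claim~\ref{claim:source}.
\end{proof}

\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
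We may assume that $y:=T\lambda^9/\Ts\le1$. Let $t:=\lfloor T/\alpha\rfloor\le n^2$. Since $y\ge1/n$, any negligible probability is $o(\sqrt y)$. We distinguish three cases, which do not depend on $T$.

\paragraph*{Case 1: $m(x_0)\ge x_0+R(x_0)$ for some real $x_0\in(0,8L]$.}
By Lemma~\ref{lem:shape}(b), $m(x)\ge x/2$ on $[x_0,M]$. At any point $x$ of this interval where $m(x)=x_0+R(x_0)$, Lemma~\ref{lem:shape}(a) gives $m'(x)>0$. Hence $m\ge x_0+R(x_0)$ on all of $[x_0,M]$.

Take $z=0$, consider a state $x\in(x_0,M]$, and let $d:=m(x)-x_0\ge R(x_0)$. By Proposition~\ref{prop:moments}, the next state has mean at least $x_0+d-1$, and variance at most $4\alpha m(x)+d\le4\alpha x_0+5d$. By concentration, it exceeds $x_0$ w.o.p. By Lemma~\ref{lem:shape}(c), the same holds from states $x>M$. So the process started at $n-1$ stays above $x_0$ for $t$ steps w.o.p.

\paragraph*{Case 2: Case 1 fails, and $m(x_0)\le x_0-R(x_0)$ for some real $x_0\in[L,8L]$.}
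At any $x\in(0,x_0]$ where $m(x)=x_0-R(x_0)$, we have $x/2\le m(x)\le x+R(x)$, so $m'(x)>0$. Thus $m$ cannot come down to this level from above, and $m\le x_0-R(x_0)$ on all of $(0,x_0]$.

Take $z=1$. From a state $x\le x_0$, the next state has mean at most $x_0-R(x_0)+1$, and variance at most $2\alpha x_0+R(x_0)$. By concentration, it is at most $x_0$ w.o.p. So the process started at $1$ stays in $[1,x_0]$ for $t$ steps w.o.p.

\paragraph*{Case 3: both cases fail.}
Lemma~\ref{lem:weak} gives assumptions (i)--(iii) of Theorem~\ref{thm:chains}. Assumption (iv) holds with a negligible $\epsilon$, by concentration and the following facts.
\begin{itemize}
\item If $x<L$, then $m(x)\le L+R(L)$, because Case 1 fails.
\item If $8L<x\le M$, then $m(x)\ge x/2\ge4L$, by Lemma~\ref{lem:shape}(b) with $x_0=8L$.
\item If $x>M$, then Lemma~\ref{lem:shape}(c) applies.
\end{itemize}
Let $z$ be given by Theorem~\ref{thm:chains}. Since $\tau\ge\tau_z$, Eqs.~\eqref{eq:L} and~\eqref{eq:alphaT} give
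\[
\Pr(\alpha\tau\le T)=O\bigg(\frac{T\lambda^2}L+\frac{T\lambda^4}{\alpha L^2}+\sqrt{\frac TL}\bigg)+\ngl
=O\bigg(\frac{T\lambda^8}{\Ts}+\sqrt{\frac{T\lambda^2}{\Ts}}\bigg)+\ngl=o(\sqrt y).\qedhere
\]
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The notation of Section~\ref{sec:lower} is no longer in force. Our protocol makes the population shuttle between two end zones, one near each consensus. Inside these zones it runs a Voter dynamics with a slight bias towards the minority.

\subsection{The Protocol}

Let $a:=\lambda^{12}/(\alpha^2\ell)$. The assumptions on $\ell$ give
\begin{equation}\label{eq:a}
a\le1/\lambda,\qquad\alpha na\ge\lambda^{12}.
\end{equation}
We use the following facts about logits. If $|\psi(p)-\psi(q)|=d$, then $q/p$ and $(1-q)/(1-p)$ lie in $[e^{-d},e^d]$. If moreover $d=o(1)$, then $w(q)=(1+o(1))w(p)$ and $|p-q|=(1+o(1))\,d\,w(p)$.

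Let $J:=2\lceil\lambda^3\psi(1-a)/\alpha\rceil$. Choose points $a=b_0<b_1<\dots<b_J=1-a$ whose logits are equally spaced, and let $\gamma$ be the spacing. Let $r$ be an odd integer in $[\lambda^2,\lambda^2+2]$. Then
\[
\lambda^3\le J=O(\lambda^4/\alpha),\qquad\gamma=(1+o(1))\,\alpha/\lambda^3,\qquad r\gamma=o(\alpha).
\]
\emph{Cell} $j$ is the interval $[b_{j-1},b_j]$, and its \emph{center} $c_j$ is its midpoint in logit scale. Cells
\[
1,2,\ldots,r,\quad r+2,\ r+4,\ \ldots,\ J-r
\]
are \emph{rising}, and the others are \emph{falling}. The map $p\mapsto1-p$ exchanges the two kinds. Set
\[
b_*:=\delta\,b_{r+1},\qquad L:=(1+\alpha/2)\,nb_*+\lambda^4,\qquad\rho:=\frac1{100L}.
\]
Since $b_{r+1}=(1+o(\alpha))a$, Eq.~\eqref{eq:a} implies
\begin{equation}\label{eq:params}
b_*\le a,\qquad L\le(1-\alpha/2+o(\alpha))\,na=o(n),\qquad\alpha\rho=o(\gamma).
\end{equation}

Each cell $j$ has a \emph{target} $\theta_j$. For a rising cell, it is the center of the next rising cell, except that $\theta_{J-r}:=1-b_*$. For a falling cell, it is the center of the previous falling cell, except that $\theta_{r+1}:=b_*$. Define
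\[
\theta(y):=\begin{cases}(1+\alpha\rho)\,y&\text{if }y\le a,\\ \theta_j&\text{if $y$ is in cell }j,\\ 1-(1+\alpha\rho)(1-y)&\text{if }y\ge1-a.\end{cases}
\]
At a point $b_j$, either of the two values may be used. The analysis holds for all such choices, so we may argue by symmetry between the two opinions. The protocol is
\[
\boxed{\ g^{[0]}(k)=g^{[1]}(k):=\frac{\theta(k/\ell)-\delta\,k/\ell}{\alpha}.\ }
\]
These values lie in $[0,1]$ if and only if $\theta(y)\ge\delta y$ and $1-\theta(y)\ge\delta(1-y)$ at the points $y=k/\ell$. For $y\le a$ this holds because $(1+\rho)a\le1$. On cell $r+1$ it holds because $\delta y\le b_*\le y$. The two mirror cases are the same. On all other cells, $|\psi(\theta(y))-\psi(y)|\le3\gamma$ and $e^{-3\gamma}\ge\delta$.

Since $g^{[b]}(0)=0$ and $g^{[b]}(\ell)=1$, the correct consensus is absorbing. With $p=x/n$ and $f(p):=\E\,\theta(S_p/\ell)$, we have
\begin{equation}\label{eq:usm}
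u(x)=f(p)-\delta p,\qquad s(x)=\delta+u(x),\qquad m(x)=nf(p).
\end{equation}

\subsection{Crossing the Middle}

Define the \emph{borders} $B_j$, the \emph{cores} $C_j$ and the \emph{end zones} $Z_0,Z_1$ by
\begin{gather*}
B_j:=\{p:|\psi(p)-\psi(b_j)|\le\gamma/\lambda^2\},\qquad C_j:=[b_{j-1},b_j]\setminus(B_{j-1}\cup B_j),\\
Z_0:=[0,a]\cup B_0,\qquad Z_1:=[1-a,1]\cup B_J.
\end{gather*}
Let $B:=B_1\cup\dots\cup B_{J-1}$. The cores, the end zones and $B$ partition $[0,1]$. We say that a state $x$ lies in such a set if $x/n$ does.

\begin{lemma}\label{lem:mean}
Up to negligible additive errors, the following hold.
\begin{itemize}
\item[(a)] On $C_j$, $f=\theta_j$.
\item[(b)] On $B_j$ with $0<j<J$, $f$ equals $f_j:=\theta_j+(\theta_{j+1}-\theta_j)\Phi_j$, where $\Phi_j(p):=\Pr(S_p\ge k_j)$ for some $k_j\in\{1,\ldots,\ell\}$. Moreover, $\Phi_j$ is $0$ at the left end of $B_j$ and $1$ at its right end.
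\item[(c)] On $Z_0$, $(1+\alpha\rho)p\le f(p)\le c_2$. On $Z_0\setminus B_0$, the first inequality is an equality.
\end{itemize}
\end{lemma}
\begin{proof}
If $p$ is an endpoint of $B_j$, then $\alpha\sqrt{\ell w(p)}=\Omega(\alpha\sqrt{\ell a})=\Omega(\lambda^6)$. Hence
\[
\ell\,|p-b_j|=\Theta\big(\alpha\ell w(p)/\lambda^5\big)=\Omega\big(\lambda\sqrt{\ell w(p)}+\lambda^2\big).
\]
By concentration, $S_p/\ell$ is then strictly on the same side of $b_j$ as $p$ w.o.p. As $S_p$ is stochastically increasing in $p$, this extends to every $p\notin B_j$. Parts (a) and (b) follow. So does (c), since $(1+\alpha\rho)y\le\theta(y)\le c_2$ for $y<b_1$ by Eq.~\eqref{eq:params}.
\end{proof}

Let $\sigma(p):=\sqrt{\alpha n\,w(p)}$. For $\min B_0\le p\le\max B_J$, we have $\sigma(p)=\Omega(\lambda^6)$ by Eq.~\eqref{eq:a}, and $|f(p)-p|=O(\alpha w(p))$ by Lemma~\ref{lem:mean}. By Proposition~\ref{prop:moments}, the next state $X'$ has variance $O(\sigma(p)^2)$. Therefore, w.o.p.,
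\begin{equation}\label{eq:noise}
|X'-nf(p)|\le\lambda\,\sigma(p)=o\big(n\gamma\,w(p)\big).
\end{equation}
Thus the noise is small compared to the width of the nearby cells.

A border between a rising and a falling cell is mapped by $f$ across several other borders, so the process could in principle be trapped in $B$. The next lemma rules this out.

\begin{lemma}\label{lem:border}
From any state in $B$, and for either $z$, the process leaves $B$ within $r-2$ steps w.o.p.
\end{lemma}
\begin{proof}
We show that for every state $y$ in $B$,
\begin{equation}\label{eq:column}
\sum_{x\text{ in }B}K_z(x,y)\le1/2.
\end{equation}
The $t$-th power of the restriction of $K_z$ to $B$ then has column sums at most $2^{-t}$. So the probability of remaining in $B$ for $t$ steps is at most $n2^{-t}$, which is negligible for $t=r-2$.

Let $y$ be in $B_i$, and write $\sigma:=\sigma(b_i)$ and $w:=w(b_i)$. By Eq.~\eqref{eq:noise}, a border $B_j$ contributes negligibly to Eq.~\eqref{eq:column}, except possibly in the following cases:
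\begin{itemize}
\item $|i-j|\le2$;
\item $j\in\{r,r+1\}$ and $i\le r+3$, or the mirror image of this situation.
\end{itemize}
This leaves at most nine values of $j$, all with $|i-j|\le r+3$. Fix one of them. On $B_j$ we have $\sigma(p)=(1+o(1))\sigma$. So by Eq.~\eqref{eq:noise} we need only consider the states in
\[
I:=\{p\in B_j:\ |nf_j(p)-y|\le3\lambda\sigma\},
\]
which is an interval because $f_j$ is monotone.

First we count these states. Let $p\in I$. Then $f_j(p)=b_i+o(\gamma w)$, while no target lies strictly between $c_i$ and $c_{i+1}$. So $f_j(p)$ is at distance $\Omega(\gamma w)$ from both $\theta_j$ and $\theta_{j+1}$, that is,
\[
|\theta_{j+1}-\theta_j|\cdot\min\{\Phi_j(p),1-\Phi_j(p)\}=\Omega(\gamma w).
\]
The derivative $\Phi_j'(p)$ is proportional to $p^{k_j-1}(1-p)^{\ell-k_j}$, so it is unimodal. It is therefore bounded by its value at $p$ on at least one side of $p$. Integrating over that side of $B_j$ and using Lemma~\ref{lem:mean}(b), we get
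\[
|B_j|\,\Phi_j'(p)\ge\min\{\Phi_j(p),1-\Phi_j(p)\}-\ngl,
\]
where $|B_j|=O(\gamma w/\lambda^2)$ is the length of $B_j$. Hence $|f_j'|=\Omega(\lambda^2)$ on $I$, and $I$ contains at most $1+O(\sigma/\lambda)$ states.

Next we bound their contributions. For $p=x/n\in I$, we have $f(p)-p=O(r\gamma w)=o(\alpha w)$. By Eq.~\eqref{eq:usm}, $u(x)=(1+o(1))\alpha p$ and $1-s(x)=(1+o(1))\alpha(1-p)$. So one binomial in Eq.~\eqref{eq:step} has variance $\Omega(\sigma^2)$: the second if $p\le1/2$, and the first otherwise. This implies $K_z(x,y)=O(1/\sigma)$ (Appendix~\ref{app:tools}).

The sum in Eq.~\eqref{eq:column} is thus $O(1/\sigma+1/\lambda)=o(1)$.
\end{proof}

Call $x$ a \emph{landing state} of $Z_0$, and $n-x$ a landing state of $Z_1$, if $|x-nb_*|\le(\alpha nb_*+\lambda^4)/10$. In that case,
\begin{equation}\label{eq:landing}
L-x\ge0.4\,\alpha nb_*+0.9\,\lambda^4\ge\alpha L/4.
\end{equation}

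\begin{lemma}\label{lem:route}
For either $z$, each of the following statements holds w.o.p., and so does its mirror image.
\begin{itemize}
\item[(a)] From the core of a falling cell, the process reaches a landing state of $Z_0$ within $J$ steps.
\item[(b)] From a state in $Z_0$, the next state is in $Z_0\cup C_1\cup B_1\cup C_2$.
\item[(c)] From a state in $B_1$, the process reaches the core of a rising cell within $r$ steps.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:mean}(a) and Eq.~\eqref{eq:noise}, the process moves from each falling core to the previous one, until it reaches $C_{r+1}$. From there, the next state has mean within $2$ of $nb_*$. Its variance is $O(\alpha nb_*+1)$: if $\alpha\le1/2$, it is $O(\alpha na)$ and $a\le2b_*$, and if $\alpha>1/2$, we bound it by the mean. By concentration, it is a landing state w.o.p.

(b) By Lemma~\ref{lem:mean}(c) and Proposition~\ref{prop:moments}, the next state has mean at most $nc_2+2$ and variance $O(\alpha na)$. So it is at most $nc_2+o(n\gamma a)$ w.o.p.

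(c) For $1\le j\le r-2$, the function $f_j$ takes values in $[c_{j+1},c_{j+2}]$. So from $B_j$ the process moves to $C_{j+1}\cup B_{j+1}\cup C_{j+2}$ w.o.p., and these two cores are rising. By Lemma~\ref{lem:border}, it enters one of them within $r-2$ steps.
\end{proof}

\subsection{The End Zones}

\begin{lemma}\label{lem:zone}
Let $z\in\{0,1\}$, and start from a state $x_0$ in $Z_0$. Let $\zeta$ be the first time at which the process is at $0$ or outside $Z_0$, and let $q:=\Pr(X_\zeta=0)$.
\begin{itemize}
\item[(a)] $\E\zeta=O(\lambda L/\alpha)$.
\item[(b)] If $x_0$ is a landing state, then $\E\zeta=O(\lambda L+qL/\alpha)$. If moreover $z=0$, then $q\ge\alpha/8$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\zeta=N_1+N_2$, where $N_2$ counts the steps $t<\zeta$ with $z=0$ and $X_t<L$. We use one potential function for each term.

Consider a state $x\ge1$ in $Z_0$. Let $\beta:=m(x)-x$, let $D$ be the expected increment, and let $v$ be the variance of the next state $X'$. By Lemma~\ref{lem:mean}(c), $\beta\ge0.9\,\alpha\rho x$. By Eq.~\eqref{eq:usm} and $L=o(n)$, we have $u(x)=(\beta+\alpha x)/n=o(\beta)$. Proposition~\ref{prop:moments} then gives
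\begin{equation}\label{eq:drift}
D=\beta-u(x)+z\alpha\ge\frac\beta2+z\alpha\ge\alpha\Big(\frac{\rho x}3+z\Big),\qquad v\le2\alpha x+\beta\le\frac{3\beta}\rho\le600\,LD.
\end{equation}

\emph{Bounding $N_1$.} Let $H:=1200L$. For $y,\mu\ge H$, we have $\log\frac y\mu\ge1-\frac\mu y\ge\frac{y-\mu}\mu-\frac{(y-\mu)^2}{\mu H}$. Apply this with $y=X'+H$ and $\mu=x+D+H$, and use $\log\frac\mu{x+H}\ge D/\mu$. We obtain
\[
\E\log\frac{X'+H}{x+H}\ge\frac{D-v/H}{\mu}\ge\frac D{2(x+H+D)}.
\]
The right-hand side is non-negative and increasing in $D$. By Eq.~\eqref{eq:drift}, it is $\Omega(\alpha/L)$ if $z=1$ or $x\ge L$. Since $\log(X_t+H)$ ranges over an interval of length at most $\lambda$, it follows that $\E N_1=O(\lambda L/\alpha)$.

\emph{Bounding $N_2$.} Let $z=0$ and $1\le x<L$. By Eq.~\eqref{eq:params}, $x$ is in $Z_0\setminus B_0$, so $\mu:=\E X'$ lies in $[x,(1+2\alpha\rho)x]$. Also $v\ge(n-1-x)u(x)(1-u(x))\ge\alpha x/2$. The third central moment of a sum of independent Bernoulli variables is at most its variance. Since $\sqrt{1+y}\le1+\frac y2-\frac{y^2}8+\frac{y^3}{16}$ for $y\ge-1$, and $\mu\ge1$, we get
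\[
\E\sqrt{X'}\le\sqrt\mu-\frac v{16\mu^{3/2}}\le\sqrt x+\alpha\rho\sqrt x-\frac\alpha{33\sqrt x}\le\sqrt x-\frac\alpha{50\sqrt x}.
\]
Let $V(x):=\min\{1,\sqrt{x/L}\}$. Its expected increment is at most $-\alpha/(50L)$ when $1\le x<L$, and at most $0$ when $x\ge L$. Thus $\E N_2\le50L/\alpha$, which proves (a). In particular $\zeta$ is finite, and since $V(X_\zeta)\in\{0,1\}$, optional stopping gives
\[
0\le\frac\alpha{50L}\,\E N_2\le V(x_0)-(1-q)\le q\qquad(z=0).
\]

\emph{Landing states.} By Eq.~\eqref{eq:landing}, $V(x_0)\le1-\alpha/8$. So for $z=0$ we have $q\ge\alpha/8$ and $\E N_2=O(qL/\alpha)$. It remains to show that $\E N_1=O(\lambda L)$. For $\alpha>1/2$, this follows from (a). Let $\alpha\le1/2$. Then $H\ge nb_*\ge na/2$ and $nb_2-x_0=O(\alpha na)$. By (a) and Lemma~\ref{lem:route}(b), $X_\zeta\le nb_2$ w.o.p. Hence
\[
\Omega(\alpha/L)\cdot\E N_1\le\E\log\frac{X_\zeta+H}{x_0+H}\le\frac{nb_2-x_0}H+\ngl=O(\alpha).\qedhere
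\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By symmetry, take $z=0$. In $Z_1$, the process $n-X_t$ is described by Lemma~\ref{lem:zone} with $z=1$, for which $q=0$. Let $\Gamma:=(\lambda L+J)/\alpha$.

A \emph{trip} runs the process until it is at $0$, or enters a landing state of $Z_0$ from $C_{r+1}$, or violates one of the conclusions of Lemmas~\ref{lem:border} and~\ref{lem:route}. In the last case we say that the trip \emph{fails}. A trip that does not fail first leaves $B$, if it starts there, and then follows part of the route
\[
Z_0\ \to\ \text{rising cores}\ \to\ \text{landing state of }Z_1\ \to\ \text{falling cores}\ \to\ \text{landing state of }Z_0.
\]
It makes at most one stay in each end zone, and spends $O(J)$ steps elsewhere. By Lemma~\ref{lem:zone}(a), every trip has expected length $O(\Gamma)$. As $\Gamma$ is polynomial in $n$, a trip fails with negligible probability. By Lemma~\ref{lem:zone}(b), a trip that starts at a landing state of $Z_0$ reaches $0$ during its first stay with some probability $q\ge\alpha/8$, and has expected length
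\[
O(\lambda L+J+qL/\alpha)=O(q\,\Gamma).
\]

Fix an integer $t$. Let $E$ be the maximum of $\E\min\{\tau,t\}$ over all initial states, and let $E'$ be the maximum over landing states of $Z_0$. Let $q$ correspond to a landing state that attains $E'$. By the Markov property at the end of the first trip,
\[
E\le O(\Gamma)+E'+\ngl\cdot E,\qquad E'\le O(q\,\Gamma)+(1-q)E'+\ngl\cdot E.
\]
Since $q\ge1/(8n)$, the second inequality gives $E'\le O(\Gamma)+\ngl\cdot E$, and hence $E=O(\Gamma)$. Letting $t\to\infty$ and using Eq.~\eqref{eq:alphaT}, we conclude that from every initial state,
\[
\E[\alpha\tau]=O(\lambda L+J)=O\Big(\lambda^{13}\frac{\delta n}{\alpha^2\ell}+\lambda^5+\frac{\lambda^4}\alpha\Big)=O(\lambda^{13}\,\Ts).
\]
By Markov's inequality, a period of $O(\lambda^{13}\Ts)$ parallel rounds ends in the correct consensus with probability at least $1/2$, from any state. Using $O(\lambda)$ periods gives the bound w.h.p.\qed

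\section{Discussion and Future Works}

For memory-less agents, a lack of synchrony can be compensated by larger samples, and Corollary~\ref{cor:tight} gives the exchange rate. Near $\alpha=1$, the convergence time is essentially the number of idle agents divided by $\ell$. For $\alpha\le1/2$, the two parameters matter only through $\alpha^2\ell$. The exponential advantage of the parallel setting at poly-logarithmic sample sizes is confined to values of $\alpha$ extremely close to $1$.

Besides the poly-logarithmic gap between our bounds, two regimes are not settled here. One is $\alpha>1-1/\log n$ with $\ell<\log^{14}n$, where the result of~\cite{DV} shows that $\Ts$ is not always the answer. The other is $\ell>n/\log^5n$ with small $\alpha$, which includes agents that observe the exact configuration.

Our protocol is also tuned to the value of $\alpha$, since it has to aim at cells that are narrower than the length of a typical step. It would be interesting to know whether a single protocol can be polynomially faster than the Voter dynamics for all $\alpha\in[1/3,2/3]$, or when $\alpha$ varies adversarially from step to step.

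\appendix

\section{Well-known Dynamics}\label{app:dynamics}

In the \emph{Voter} dynamics, an activated agent copies a random member of its sample, so that $g^{[b]}(k)=k/\ell$.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
An agent with the wrong opinion must be activated at least once, so the worst-case expected time is at least $1$. If $\Ts\ge4\lambda^9$, then Theorem~\ref{thm:lower} with $T=\Ts/(4\lambda^9)$ shows that it is at least $\Ts/(8\lambda^9)$. This proves the lower bound.

If $\alpha^2\ell\ge\lambda^{13}$, the upper bound is Theorem~\ref{thm:upper}. Otherwise, either assumption of the corollary gives $\delta\ge1/\lambda$, so that $\Ts\ge n/\lambda^{14}$. We then use the Voter dynamics. For $z=0$, Proposition~\ref{prop:moments} gives $\E[X_{t+1}\mid X_t]=(1-\alpha/n)X_t$. Hence $\Pr(\tau>t)\le ne^{-\alpha t/n}$ and $\E[\alpha\tau]=O(n\lambda)$. The case $z=1$ is symmetric.
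\end{proof}

In the \emph{Minority} dynamics~\cite{minority}, an activated agent adopts the less frequent of the opinions present in its sample, breaking ties at random. With a few idle agents, it is much slower than Theorem~\ref{thm:lower} requires.

\begin{proposition}
Let $\alpha\ge1/2$, $\ell\ge3$ and $(1-\alpha)n\ge\ell\log^9n$. If the source is initially the only agent with the correct opinion, then for every constant $c$, the Minority dynamics needs more than $n^c$ rounds w.h.p.
\end{proposition}
\begin{proof}
The standing assumptions of Section~\ref{sec:lower} hold, and we use its notation. For $p=L/n$ we have $\ell p=o(1)$. Since $g^{[0]}(1)=1$, we have $P_0(p)\ge\ell p(1-p)^{\ell-1}$. Thus
\[
m(L)\ge\big(\delta+(1-o(1))\alpha\ell\big)L\ge(2-o(1))L.
\]
So Case 1 of the proof of Theorem~\ref{thm:lower} applies with $x_0=L$: for $z=0$, each step keeps the process above $L$ w.o.p. The case $z=1$ is symmetric.
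\end{proof}

\section{Probabilistic Tools}\label{app:tools}

\paragraph*{Bernstein's inequality.}
If $X$ is a sum of independent Bernoulli variables with $\Var X\le v$, then for every $d>0$,
\[
\Pr(|X-\E X|\ge d)\le2\exp\Big(-\frac{d^2}{2v+2d/3}\Big).
\]

\paragraph*{Binomial point probabilities.}
There is an absolute constant $C$ such that $\Pr(\Bin(N,q)=j)\le C/\sqrt{Nq(1-q)}$ for all $N\ge1$, $q\in(0,1)$ and $j$. The bound persists when an independent variable is added.

\paragraph*{Hellinger distance.}
For discrete distributions, let $d_H^2(\mu,\nu):=1-\sum_y\sqrt{\mu(y)\nu(y)}$. Then $d_H$ is a metric, and it does not increase when both laws are convolved with a common law. It satisfies
\[
d_H^2\le d_{\mathrm{TV}}\le\sqrt2\,d_H,\qquad d_H^2(\mu,\nu)\le\sum_y\nu(y)\Big(\frac{\mu(y)}{\nu(y)}-1\Big)^2.
\]
Consider two Markov chains with the same initial state, whose kernels satisfy $d_H^2\le\kappa\le1$ from every state. Summing over one step at a time shows that the laws of their first $t$ steps satisfy $1-d_H^2\ge(1-\kappa)^t$. Their total variation distance is therefore at most $\sqrt{2t\kappa}$.

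Finally, the densities of $\Bin(N-1,q)$ and of $1+\Bin(N-1,q)$ with respect to $\Bin(N,q)$, at the point $j$, are $\frac{N-j}{N(1-q)}$ and $\frac j{Nq}$. Computing their variances gives
\begin{equation}\label{eq:hellinger}
\begin{aligned}
d_H^2\big(\Bin(N-1,q),\ \Bin(N,q)\big)&\le\frac q{N(1-q)}&&\text{for }q<1,\\
d_H^2\big(1+\Bin(N-1,q),\ \Bin(N,q)\big)&\le\frac{1-q}{Nq}&&\text{for }q>0.
\end{aligned}
\end{equation}

\end{document}
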